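# Radar Phase Code Design With a Fixed Ambiguity Sidelobe Level: The Best Approximation Factor up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of a phase code of length $N$ which maximizes the Signal to Noise Ratio (SNR) in Gaussian disturbance with arbitrary known covariance, while the sidelobes of its ambiguity function stay below a prescribed mask. The customary similarity constraint is a surrogate for this requirement. For a small fixed normalized sidelobe level $\eta$ and long codes, we determine the best polynomial-time approximation factor up to an additive constant, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For continuous phases it equals
$$\ln(1/\eta)-2\ln\ln(1/\eta)+O(1),$$
and we obtain the corresponding formula for every regularly spaced finite alphabet. The algorithm accepts any mask bounded below by $\eta$, satisfies it exactly, and runs in time $N^{\mathrm{poly}(1/\eta)}$. The matching hardness holds already for the flat mask. We also consider levels which decrease as a power of $N$. With continuous phases and general masks, every polylogarithmic factor is then NP-hard. A flat bound on the range sidelobes alone admits a factor $O(\ln^2N)$ in polynomial time for all $\eta\ge16\sqrt{\ln N/N}$.

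**Index Terms**

Radar Code Design, Ambiguity Function, Peak Sidelobe Level, Semidefinite Relaxation, Hardness of Approximation.

## I. INTRODUCTION

A radar code has two tasks. It must place its energy where the disturbance is weak, and it must have an ambiguity function with low sidelobes. A saturated transmitter further restricts the designer to codes of constant modulus.

De Maio, De Nicola, Huang, Luo, and Zhang [1] handle the second task indirectly. Following the idea of [2], they maximize the SNR in a neighborhood of a reference code, and they prove approximation bounds for algorithms based on Semidefinite Program (SDP) relaxation and randomization. Closeness to a good code is sufficient for low sidelobes, but it is far from necessary. Section III shows that this restriction can cost a factor of order $\eta^{-2}$ in SNR when the sidelobe tolerance is $\eta$.

Without sidelobe constraints, constant approximation factors are known for binary, polyphase, and continuous alphabets [3]–[5]. The binary and continuous constants are optimal [6]. Direct shaping of the ambiguity function has been approached through quartic optimization, majorization, and SDP [8]–[10], and randomized rounding under a spectral constraint is studied in [11]. To our knowledge, no approximation factor has been established for SNR maximization under an ambiguity mask. General results on quadratic programming do not supply one. The logarithmic bound of [12] needs convex constraints, and the bounds of [13] depend on the data when several constraints are indefinite, as sidelobe constraints are.

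In this paper we treat the mask directly. For a small fixed level $\eta$, we give a polynomial-time algorithm whose factor is independent of the code length, and we prove that improving it by more than an additive constant is NP-hard. The factor has a physical meaning. It is the power back-off at which a soft limiter, driven by a Gaussian signal, produces distortion of power $\eta$.

Several ingredients come from earlier work. Clipping a scaled Gaussian vector is the rounding of Charikar and Wirth [14], and Khot and O'Donnell [15] proved a matching logarithmic limit for Max-Cut gain from Unique Games. The splitting of a limiter output into a linear part and uncorrelated distortion is due to Bussgang [16]. Subspace enumeration and the reduction of correlations before rounding appear in [17]–[19]. Our reductions start from [6], which builds on [7], and from [20]. The main new steps are a subspace search which makes all sidelobes concentrate simultaneously, and a reduction in which low autocorrelation limits the distortion of every possible rounding.

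Sections II and III give the model and the main theorem. Section IV presents the algorithm, and Section V proves its optimality. Section VI treats levels which decrease with $N$, and Section VII concludes.

## II. SYSTEM MODEL

We adopt the pulse train model of [1]. A code is a vector $c=[c(0),\ldots,c(N-1)]^T\in\Omega_M^N$. Here $\Omega_M$ is the set of $M$-th roots of unity, $M\ge2$, and $\Omega_\infty$ is the unit circle. For a steering vector $p$ and a disturbance covariance $\Sigma_w$, the detection probability increases with
$$c^\dagger Rc,\qquad R=\mathrm{diag}(p)^\dagger\,\Sigma_w^{-1}\,\mathrm{diag}(p).$$
Every positive definite matrix arises in this way. We allow any nonzero $R\succeq0$.

For a delay $1\le l<N$ and a normalized Doppler frequency $\nu\in\mathbb R/\mathbb Z$, define
$$A_c(l,\nu)=\frac1N\sum_{k=0}^{N-1-l}c(k+l)\overline{c(k)}\,e^{j2\pi\nu k}=\frac1N\,c^\dagger W_{l,\nu}\,c,\qquad\|W_{l,\nu}\|\le1.\tag{1}$$
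Up to a factor which does not depend on the code, this is the ambiguity function of the train at a delay of $l$ pulses. The zero-delay cut is the same for all phase codes. We use (1) for arbitrary vectors, and put $A_X=\mathrm{tr}(W_{l,\nu}X)/N$ for a matrix $X$.

We set $\mathbb F=\mathbb R$ if $M=2$, in which case $R$ may be replaced by its real part, and $\mathbb F=\mathbb C$ otherwise. Gaussian vectors are over $\mathbb F$ and are circular in the complex case. The letter $g$ denotes a centered scalar Gaussian with $E|g|^2=1$. Constants may depend on $M$. As usual, Gaussian sampling and matrix decompositions are treated as exact operations.

## III. CODE DESIGN CRITERION

A *mask with floor $\eta$* is a function $b(l,\nu)\ge\eta$. The design problem is
$$\begin{aligned}\mathrm{OPT}=\max\quad&c^\dagger Rc\\ \text{s.t.}\quad&|A_c(l,\nu)|\le b(l,\nu)\quad\text{for all }l\ge1\text{ and }\nu,\\ &c\in\Omega_M^N.\end{aligned}\tag{2}$$
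Since $A_c$ is $2\pi N$-Lipschitz in $\nu$, replacing $b$ by its largest $2\pi N$-Lipschitz minorant does not change (2). We assume that the mask is supplied in this form and can be evaluated in polynomial time. Three examples are:

- the *flat mask* $b=\eta$;
- the *range mask*, which requires only $|A_c(l,0)|\le\eta$;
- the *reference mask* $b=|A_{c_0}|+\eta$, for a given code $c_0$.

An algorithm has *factor* $F\ge1$ if, with high probability, it returns a feasible code of value at least $\mathrm{OPT}/F$.

The similarity constraint $\|c-c_0\|_\infty\le\eta/2$ implies the reference mask. However, let $c_1$ be a long random code and $R=c_1c_1^\dagger$. With high probability $c_1$ is feasible, so $\mathrm{OPT}=N^2$, whereas every code in the similarity ball has value at most $(\eta/2+o(1))^2N^2$. The unavoidable loss is much smaller. Define
$$\Lambda_M(\eta)=\begin{cases}\ln\frac1\eta-2\ln\ln\frac1\eta,&M=\infty,\\[2pt] \kappa_M\left(\ln\frac1\eta-\frac52\ln\ln\frac1\eta\right),&M<\infty,\end{cases}$$
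where $\kappa_2=2$ and $\kappa_M=\sec^2(\pi/M)$ for $M\ge3$.

**Theorem 3.1:** For every $M\in\{2,3,\ldots,\infty\}$ there are constants $C,\eta_0>0$ such that the following holds for each fixed $\eta<\eta_0$ and lengths $N\ge\eta^{-4}$.

1. For all masks with floor $\eta$, problem (2) has a randomized algorithm with factor $\Lambda_M(\eta)+C$ and running time $N^{\mathrm{poly}(1/\eta)}$.
2. For the flat mask, and also for the range mask, achieving the factor $\Lambda_M(\eta)-C$ is NP-hard.

The two parts follow from Theorems 4.1 and 5.1. We first collect the tools which they require.

Let $K\subset\mathbb F$ be the convex hull of $\Omega_M$. It contains the ball of radius $1/2$ about the origin. Let $\Pi$ be the nearest-point projection onto $K$. For $T>0$, the clipping residual and its power are
$$d(x)=x/T-\Pi(x/T),\qquad\Delta(T)=E|d(g)|^2.$$
The map $d$ is $1/T$-Lipschitz, and $|d|^2$ is convex. The function $\Delta$ decreases continuously from $\infty$ to $0$. Define $T_\eta$ by $\Delta(T_\eta)=\eta$.

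**Proposition 3.2:** For every fixed $a>0$, we have $T_{a\eta}^2=\Lambda_M(\eta)+O(1)$ as $\eta\to0$.

*Proof.* See Appendix A. □

The *independent rounding* of $z\in K^N$ is a random code $c$ with independent entries and $E[c]=z$. Its covariance is positive semidefinite, and $E[A_c]=A_z$ because $l\ge1$. Changing one entry changes $A_c$ by at most $4/N$. The bounded differences inequality [21] therefore gives
$$E[c^\dagger Rc]\ge z^\dagger Rz,\qquad\Pr\{|A_c(l,\nu)-A_z(l,\nu)|>t\}\le4e^{-Nt^2/16}.\tag{3}$$

Let $\mathcal G$ be the grid formed by all delays and $\lceil32N/\eta\rceil$ equally spaced Doppler frequencies. Call a code *certified* if $|A_c|\le b-\eta/4$ on $\mathcal G$. By the Lipschitz property, a certified code is feasible. For small $\eta$ and $N\ge\eta^{-4}$ we have $|\mathcal G|\le N^3$, and (3) yields
$$|A_z|\le b-\eta/2\text{ on }\mathcal G\quad\Longrightarrow\quad\Pr\{c\text{ is not certified}\}\le1/N.\tag{4}$$

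Finally, let $\mathrm{OPT}_0$ be the optimum without a mask, so that $\mathrm{tr}R\le\mathrm{OPT}_0\le N\,\mathrm{tr}R$. Apply (3) and (4) to an unconstrained optimal code multiplied by $\sqrt{\eta/2}$. This gives $(\eta/2)\mathrm{OPT}_0\le\mathrm{OPT}+\mathrm{OPT}_0/N$, and hence
$$\mathrm{OPT}_0\le4\,\mathrm{OPT}/\eta.\tag{5}$$

## IV. PHASE CODING ALGORITHM WITH AMBIGUITY MASK (PCA-AM)

A Gaussian sample from the ordinary SDP relaxation satisfies the mask only in the mean. We therefore look for a relaxed solution whose covariance has no large eigenvalues. Put $\delta=\eta^5$, $r=\lceil\ln N\rceil$, and
$$\mathcal E=\{(m,X):X\succeq mm^\dagger,\ X_{kk}=1\text{ for all }k\}.$$
For $\Sigma\succeq0$, let $\|\Sigma\|_{(r)}$ be the sum of its $r$ largest eigenvalues.

Fix a target value $\lambda>0$. For a subspace $U\subset\mathbb F^N$ with orthogonal projector $P_U$, and a point $a\in U$, define
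$$G(m,X)=\max_{\mathcal G}(|A_X|-b)_++\Big(1-\frac{\mathrm{tr}(RX)}\lambda\Big)_++\frac{\mathrm{tr}[P_U(X-mm^\dagger)]+\|P_Um-a\|^2}N.$$
All three terms are nonnegative on $\mathcal E$. The last one is affine in $(m,X)$, so $G$ is convex. Let $\mathcal Y_U=\{Y:0\preceq Y\preceq I-P_U,\ \mathrm{tr}Y\le r\}$.

**Procedure Search($U$).** For each $a$ in a $\sqrt{\delta N}$-net of the ball of radius $\sqrt N$ in $U$:

- Compute $(m,X)$ and $Y$, with duality gap at most $\delta$, for the convex-concave problem
$$\min_{(m,X)\in\mathcal E}\ \max_{Y\in\mathcal Y_U}\ G(m,X)+\mathrm{tr}(YX)/N.$$
- If $G(m,X)+\max_{Y'\in\mathcal Y_U}\mathrm{tr}(Y'X)/N\le4\delta$, accept $(m,X)$ and stop the whole search.
- Otherwise call Search($U\oplus U'$), where $U'$ is spanned by the eigenvectors of $Y$ with eigenvalue at least $\delta$. Calls at depth greater than $1/\delta$ are omitted, the first call having depth zero.

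The limiter also needs an adjustment, because coordinates with different means would otherwise receive different linear gains. Given $(m,X)$, let $\xi$ be Gaussian with mean $m$ and covariance $\Sigma=X-mm^\dagger$. Write $\xi_k=m_k+\sigma_kg_k$, where $\sigma_k^2=1-|m_k|^2$. With $w(x)=(1-|x|)_+$, set
$$z_k=\Pi(\xi_k/T)+\psi_k,\qquad\psi_k=w(g_k)\left(\frac{E[d(\xi_k)]}{E[w(g)]}+g_k\frac{E[d(\xi_k)\overline{g_k}]}{E[w(g)|g|^2]}\right).\tag{6}$$
If $\sigma_k=0$, set $\psi_k=0$. We take $T=T_{\eta/(8C_1)}$, where $C_1$ is the constant in Proposition 4.3.

**Algorithm I: PCA-AM**

For each $\lambda=(1+\delta)^{-i}N\,\mathrm{tr}R$, $i=0,1,\ldots$, with $\lambda\ge\eta\,\mathrm{tr}R/8$:

1) Run Search($\{0\}$). If no pair is accepted, pass to the next $\lambda$.
2) Draw $\xi$, and compute $z$ from (6).
3) Draw $c$ by independent rounding of $z$.
4) Repeat steps 2 and 3 a total of $N^2$ times.

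Return the best certified code found.

### A. Approximation Bound

**Theorem 4.1:** For sufficiently small $\eta$, $N\ge\eta^{-4}$, and any mask with floor $\eta$, Algorithm I runs in time $N^{\mathrm{poly}(1/\eta)}$. With probability at least $1-2^{-N}$ it returns a feasible code with
$$c^\dagger Rc\ge\frac{\mathrm{OPT}}{T^2+1}=\frac{\mathrm{OPT}}{\Lambda_M(\eta)+O(1)}.$$

The proof uses one proposition for the search and one for the limiter.

**Proposition 4.2:** The search takes time $N^{O(\delta^{-4})}$. If $\lambda\le\mathrm{OPT}$, it accepts a pair. Every accepted pair satisfies
$$|A_X|\le b+4\delta\text{ on }\mathcal G,\qquad\mathrm{tr}(RX)\ge(1-4\delta)\lambda,\qquad\|\Sigma\|_{(r)}\le4\delta N.\tag{7}$$

*Proof.* Each call adds at most $r/\delta$ dimensions, so $\dim U\le r/\delta^2$. A cubic lattice provides a net with $O(\delta^{-1/2})^{2\dim U}=N^{O(\delta^{-3})}$ points. Each saddle point problem is solvable to the stated accuracy in time polynomial in $N$ and $1/\delta$. The depth bound now gives the running time.

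The first two inequalities in (7) follow from the acceptance test. For the third, put $P^\perp=I-P_U$ and write $\Sigma=\Sigma^{1/2}P_U\Sigma^{1/2}+\Sigma^{1/2}P^\perp\Sigma^{1/2}$. Then
$$\|\Sigma\|_{(r)}\le\mathrm{tr}(P_U\Sigma)+\|P^\perp\Sigma P^\perp\|_{(r)}\le N\,G(m,X)+\max_{Y'\in\mathcal Y_U}\mathrm{tr}(Y'X)\le4\delta N.$$

Now suppose $\lambda\le\mathrm{OPT}$, and let $c_\star$ be an optimal code. Follow the branch in which $a$ is always within $\sqrt{\delta N}$ of $P_Uc_\star$. On this branch $G(c_\star,c_\star c_\star^\dagger)\le\delta$. If the test fails, the bound on the duality gap gives
$$G(c_\star,c_\star c_\star^\dagger)+c_\star^\dagger Yc_\star/N\ge3\delta.$$
Since $Y\preceq\delta I+P_{U'}$, it follows that $\|P_{U'}c_\star\|^2\ge\delta N$. The successive spaces $U'$ are orthogonal, and $\|c_\star\|^2=N$. The test can therefore fail at most $1/\delta$ times on this branch. □

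**Proposition 4.3:** There are absolute constants $C_1$ and $C_2$ such that, for $T\ge C_2$, each $z_k$ is a 1-Lipschitz, $K$-valued function of $\xi_k$, and
$$E[zz^\dagger]=X/T^2+Z,\qquad Z\succeq0,\qquad Z_{kk}\le C_1\Delta(T).\tag{8}$$

*Proof.* Let $\theta_k^2=E|d(\xi_k)|^2$. For $T\ge2$ we have $d(m_k)=0$, and thus $\theta_k\le\sigma_k/T$. As a function of $g_k$, the correction $\psi_k$ has supremum and Lipschitz constant $O(\theta_k)$. Hence $z_k$ is an $O(1/T)$-Lipschitz function of $\xi_k$. If $|g_k|\ge1$, then $z_k=\Pi(\xi_k/T)\in K$. If $|g_k|<1$, then $|z_k|=O(1/T)\le1/2$, so again $z_k\in K$.

Put $s_k=z_k-\xi_k/T=\psi_k-d(\xi_k)$, which vanishes if $\sigma_k=0$. Definition (6) gives $E[s_k]=E[s_k\overline{g_k}]=0$. For every $i$, the conditional mean of $\xi_i$ given $g_k$ is $m_i$ plus a multiple of $g_k$. Therefore $E[s\xi^\dagger]=0$, and the identity in (8) holds with $Z=E[ss^\dagger]$ and $Z_{kk}=O(\theta_k^2)$.

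It remains to bound $\theta_k$. Take $g$ independent of $g_k$, and choose the constant $t$ such that $E[g\mid\Re g>t]=1$. The variable $m_kg+\sigma_kg_k$ is a standard Gaussian. Restricting to the event $\Re g>t$ and applying Jensen's inequality to $|d|^2$, we get
$$\Delta(T)=E|d(m_kg+\sigma_kg_k)|^2\ge\Pr\{\Re g>t\}\,\theta_k^2.\qquad\square$$

*Proof of Theorem 4.1.* By (5), one of the values of $\lambda$ lies in $[\mathrm{OPT}/(1+\delta),\mathrm{OPT}]$. Consider the pair accepted for this value. For small $\eta$, (7) and (8) give
$$|E[A_z]|\le\frac{b+4\delta}{T^2}+\frac\eta8\le\frac b8+\frac\eta8\qquad\text{on }\mathcal G.\tag{9}$$

For a grid point, write $A_z=f(\xi)$. Since $\|z\|\le\sqrt N$ and $\|W_{l,\nu}\|\le1$, the function $f$ is $2/\sqrt N$-Lipschitz. Decompose $\xi=\xi'+\xi''$, where $\xi''$ is the component of $\xi-m$ along the $r$ leading eigenvectors of $\Sigma$. By (7), $E\|\xi''\|^2\le4\delta N$, and the covariance of $\xi'$ has norm at most $4\delta N/r$. Hence
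$$|f(\xi)-Ef(\xi)|\le|f(\xi')-Ef(\xi')|+2\|\xi''\|/\sqrt N+4\sqrt\delta.$$

By Gaussian concentration for Lipschitz functions [21], the first term exceeds $\eta/12$ with probability at most
$$4\exp\left(-\frac{(\eta/12)^2\,r}{64\,\delta}\right)\le4N^{-4}.$$
The second term does not depend on the grid point. By Markov's inequality it exceeds $\eta/12$ with probability $O(\eta^3)$. The third term is below $\eta/12$. Thus, with probability $1-O(\eta^3)$, all deviations on $\mathcal G$ are at most $\eta/4$. In that event (9) gives
$$|A_z|\le b/8+3\eta/8\le b-\eta/2.$$
By (4), the code $c$ is certified with probability at least $1-\eta^2$.

Let $\Theta$ equal $c^\dagger Rc$ if $c$ is certified, and zero otherwise. From (3), (5), (7), and (8),
$$E[\Theta]\ge\frac{\mathrm{tr}(RX)}{T^2}-\eta^2\,\mathrm{OPT}_0\ge\left(\frac{1-5\delta}{T^2}-4\eta\right)\mathrm{OPT}\ge\frac{\mathrm{OPT}}{T^2+1/2},$$
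because $\eta T^4\to0$. Since $\Theta\le\mathrm{OPT}$, each trial gives $\Theta\ge\mathrm{OPT}/(T^2+1)$ with probability at least $1/(2(T^2+1)^2)\ge1/N$. The $N^2$ trials complete the proof. □

## V. OPTIMALITY OF THE APPROXIMATION BOUND

**Theorem 5.1:** For every $M$ there is a constant $C$ such that, for each sufficiently small fixed $\eta$, it is NP-hard to distinguish the following cases for an orthogonal projector $R$ of order $N\ge\eta^{-4}$.

- YES: Some code satisfies $|A_c(l,\nu)|\le\eta$ for all $l\ge1$ and $\nu$, and has $c^\dagger Rc=N$.
- NO: Every code satisfying $|A_c(l,0)|\le2\eta$ for all $l\ge1$ has $c^\dagger Rc\le N/(\Lambda_M(\eta)-C)$.

The theorem applies to every mask with floor $\eta$ and $b(l,0)\le2\eta$. This includes the reference mask of any code whose range sidelobes are at most $\eta$. Rounding the entries of $R$ and adding a small multiple of $I$ changes the gap arbitrarily little, so the hardness also holds for rational positive definite matrices.

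We use the following result of Briët, Regev, and Saket. It is the reduction of [6, Theorem 3.1, Lemmas 3.2 and 3.3], applied to the identity map from $\ell_2^n$ to $\ell_4^n$.

**Theorem 5.2 ([6]):** For every $\tau>0$ there is an integer $n$ with the following property. Given a finite set $V$ and a subspace $\mathcal H\subset(\mathbb F^n)^V$ defined by integer linear equations, it is NP-hard to distinguish these cases.

- YES: There is $a\in\mathcal H$ such that every $a_v$ is a standard basis vector.
- NO: Every $a\in\mathcal H$ satisfies $E_v\|a_v\|_4\le\tau\,(E_v\|a_v\|_2^2)^{1/2}$.

Our construction uses arrays whose averages along all coordinate lines vanish. Linear combinations keep this property, but clipping destroys it, and the autocorrelation detects the change.

### A. An Inequality for Arrays

Let $M'=M$ if $M$ is finite, and $M'=3$ otherwise. Let $\Gamma=\mathbb Z_{M'}^2$ and $q=|\Gamma|\ge4$. Functions on $\Gamma^D$ are given the inner product and norm of the uniform probability measure, and $\mathsf E_i$ denotes averaging over the $i$-th coordinate.

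Let $\mathcal A$ be the set of functions
$$x(u)=\omega\prod_{i=1}^D\chi_i(u_i),\qquad u\in\Gamma^D,$$
where $\omega\in\Omega_{M'}$ and the $\chi_i$ are nontrivial characters of $\Gamma$. Each $x\in\mathcal A$ takes values in $\Omega_M$ and satisfies $\mathsf E_ix=0$. A uniformly random $x\in\mathcal A$ has mean zero and covariance
$$E[x(u)\overline{x(u')}]=\rho(u-u')=\prod_i\rho_0(u_i-u_i'),$$
where $\rho_0(0)=1$ and $\rho_0=-1/(q-1)$ elsewhere. For $M\ge3$, also $E[x(u)x(u')]=0$.

Let $Q$ project onto the characters of $\Gamma^D$ having at least $D/(2q)$ trivial factors. Parseval's identity gives
$$\|Qz\|^2\le\frac{2q}D\sum_{i=1}^D\|\mathsf E_iz\|^2.\tag{10}$$

Fix $T$, write $\Delta=\Delta(T)$, and put
$$\beta=\Re E[d(g)\overline g],\qquad\mu=\Re E[d(g)\overline{\Pi(g/T)}]=\beta/T-\Delta.\tag{11}$$
The defining property of a projection onto a convex set is
$$\Re[\overline z\,d(x)]\le\Re[\overline{\Pi(x/T)}\,d(x)],\qquad z\in K.\tag{12}$$
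Taking $z=0$ shows that $\mu\ge0$, and hence $\beta>0$.

**Proposition 5.3:** For all $T,\delta>0$ there are $D$ and $\tau'>0$ with the following property. Let $n$ be arbitrary, and let $a\in\mathbb F^n$ satisfy $\|a\|_4\le\tau'\|a\|_2$. For uniform $\mathbf x=(x_1,\ldots,x_n)\in\mathcal A^n$, put $y_a=\sum_\alpha a(\alpha)x_\alpha$. Then every family of functions $z_{\mathbf x}:\Gamma^D\to K$ satisfies
$$E\,\Re\langle z_{\mathbf x},y_a\rangle\le\|a\|_2\left(\frac\mu\beta+\delta+\frac{\sqrt{2\Delta\,E\|Qz_{\mathbf x}\|^2}}\beta\right).$$

*Proof.* Assume $\|a\|_2=1$, and put $h(x)=d(x)-\beta x$. Scalar maps act on arrays entrywise. For any array $y$ and any $K$-valued array $z$, (12) and $\|z\|\le1$ give
$$\begin{aligned}\beta\,\Re\langle z,y\rangle&=\Re\langle z,d(y)\rangle-\Re\langle z,h(y)\rangle\\&\le\Re\langle\Pi(y/T),d(y)\rangle+\|(I-Q)h(y)\|+\|Qz\|\,\|h(y)\|.\end{aligned}\tag{13}$$

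First let $y$ be centered Gaussian with covariance $\rho$. The first term on the right has mean $\mu$, and $E\|h(y)\|^2=\Delta-\beta^2\le\Delta$.

The map $d$ commutes with conjugation and with multiplication by elements of $\Omega_M$. Therefore $E[d(g)]=0$, $E[d(g)\overline g]=\beta$, and, for $M\ge3$, $E[d(g)g]=0$. It follows that $h$ has no Hermite components of degree zero or one. Since $\rho$ is real, Mehler's formula [22] yields
$$E[h(y(u))\overline{h(y(u'))}]=\sum_{s\ge2}w_s\,\rho(u-u')^s,\qquad w_s\ge0,\qquad\sum_sw_s\le\Delta.$$
The Fourier coefficients of $\rho^s$ form a product probability distribution on the characters. Under it, each factor is trivial with probability
$$\frac1q\sum_{u\in\Gamma}\rho_0(u)^s=\frac{1+(-1)^s(q-1)^{1-s}}q\ge\frac8{9q}.$$
By Chebyshev's inequality, fewer than $D/(2q)$ factors are trivial with probability at most $6q/D$. Thus
$$E\|(I-Q)h(y)\|^2\le6q\Delta/D.$$
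Choose $D$ such that the square root of this bound is at most $\beta\delta/2$.

With $D$ fixed, $y_a$ has the same first and second moments as $y$. Its fourth moments are uniformly bounded, and its independent summands have norm at most $\tau'$. By the Lindeberg central limit theorem, the mean of any fixed continuous function of at most quadratic growth converges to its Gaussian value as $\tau'\to0$, uniformly in $n$ and $a$.

For small $\tau'$, the first two terms on the right of (13), evaluated at $y_a$, therefore have total mean at most $\mu+\beta\delta$. Moreover $E\|h(y_a)\|^2\le2\Delta$. The Cauchy–Schwarz inequality bounds the third term and completes the proof. □

### B. From Arrays to Pulse Trains

To place the arrays on the time axis without creating sidelobes, we use a scrambling sequence.

**Proposition 5.4:** Given a finite set $\mathcal B$ and $\epsilon\in(0,1)$, one can construct in time $\mathrm{poly}(|\mathcal B|/\epsilon)$ an integer $L\ge1/\epsilon$ and a map $\gamma:\{0,\ldots,L-1\}\to\mathcal B$ which takes every value equally often and satisfies
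$$\Big|\sum_{t:\ 0\le t,\,t+s<L}\phi(\gamma(t+s))\,\overline{\phi'(\gamma(t))}\,e^{j2\pi\nu t}\Big|\le\epsilon L$$
for all $s\ne0$, all $\nu$, and all mean-zero functions $\phi,\phi'$ on $\mathcal B$ of modulus at most one.

*Proof.* See Appendix B. □

*Proof of Theorem 5.1.* Take $T=T_{12q\eta}$, and choose $\delta$ with $(1/T+2\delta)^2\le1/(T^2-1)$. Obtain $D$ and $\tau'$ from Proposition 5.3, and start from an instance of Theorem 5.2 with $\tau=\delta\tau'$. Put $H=\lceil2/\eta\rceil$, and choose $\epsilon\le\eta^4$ such that
$$2^{D+1}\epsilon\le\eta,\qquad\sqrt{5\eta/2}+2H\epsilon\le\sqrt{3\eta}.$$

Apply Proposition 5.4 to $\mathcal B=(V\times\mathcal A^n)\times\Gamma$, and write $\gamma=(\gamma',\gamma'')$. Let $N=L^{D+1}$. For $k=\sum_{i=0}^Dt_iL^i$ with digits $0\le t_i<L$, define
$$\Psi(k)=(\gamma'(t_0),\gamma''(t_1),\ldots,\gamma''(t_D))=(v,\mathbf x,u)\in V\times\mathcal A^n\times\Gamma^D.$$
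All fibers of $\Psi$ have the same size. For $a\in\mathcal H$ put
$$\xi_a(k)=\sum_\alpha a_v(\alpha)\,x_\alpha(u),\qquad\text{so that}\qquad\frac1N\sum_k|\xi_a(k)|^2=E_v\|a_v\|_2^2.$$
Let $R$ be the orthogonal projector onto $\{\xi_a:a\in\mathcal H\}$. Since $D$, $n$, and $\epsilon$ are constants, the construction takes polynomial time.

*YES case.* If every $a_v$ is a basis vector, then $c=\xi_a$ is a code with $c^\dagger Rc=N$. Viewed as a function of the $D+1$ components of $\Psi(k)$, it has mean zero in each component when the others are fixed.

Fix $l\ge1$ and $\nu$. Group the pairs $(k,k+l)$ by their vector of digit differences $(s_0,\ldots,s_D)$. We have $|s_i|<L$, and each $s_i$ is determined modulo $L$ by $l$ and the preceding differences. There are therefore at most $2^{D+1}$ groups.

In each group some $s_i$ is nonzero. Fix the other digits and sum over $t_i$. By Proposition 5.4 this sum has modulus at most $\epsilon L$. Each group thus contributes at most $\epsilon$ to (1), and $|A_c(l,\nu)|\le2^{D+1}\epsilon\le\eta$.

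*NO case.* Let $c$ be a code with range sidelobes at most $2\eta$, extended by zero to all integers. For $1\le i\le D$, let
$$f_i(k)=\frac1H\sum_{s=0}^{H-1}c(k+sL^i).$$
Expanding the square gives
$$\frac1N\sum_{k\in\mathbb Z}|f_i(k)|^2\le\frac1H+2\eta\le\frac{5\eta}2.$$
Let $c_i$ be the average of $c$ over the digit $t_i$. The average of $f_i$ over that digit differs from $c_i$ by at most $2H/L$ at every point. Averaging is a contraction, so
$$\frac1N\sum_{k=0}^{N-1}|c_i(k)|^2\le3\eta.$$

Let $z_{v,\mathbf x}(u)\in K$ be the average of $c$ over $\Psi^{-1}(v,\mathbf x,u)$. The fibers are product sets in the digits, so $\mathsf E_iz_{v,\mathbf x}(u)$ is the average of $c_i$ over the same fiber. Jensen's inequality and (10) give
$$E_{v,\mathbf x}\|Qz_{v,\mathbf x}\|^2\le6q\eta=\Delta/2.$$

Take $a\in\mathcal H$ with $E_v\|a_v\|_2^2=1$. Then
$$\frac1N\Re(\xi_a^\dagger c)=E_{v,\mathbf x}\Re\langle z_{v,\mathbf x},y_{a_v}\rangle.$$
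A vertex with $\|a_v\|_4>\tau'\|a_v\|_2$ contributes at most $\|a_v\|_2\le\|a_v\|_4/\tau'$. Such vertices contribute at most $\tau/\tau'=\delta$ to the average. For the others we apply Proposition 5.3, and then the Cauchy–Schwarz inequality in $v$. Using (11), we obtain
$$\frac1N\Re(\xi_a^\dagger c)\le\frac\mu\beta+\frac{\sqrt{2\Delta\cdot\Delta/2}}\beta+2\delta=\frac1T+2\delta.$$
Maximizing over $a$ and squaring gives $c^\dagger Rc\le N/(T^2-1)$. Proposition 3.2 completes the proof. □

## VI. SIDELOBE LEVELS DECREASING WITH THE CODE LENGTH

### A. General Masks

The exponent in the running time of Algorithm I grows with $1/\eta$. For continuous phases and general masks, the running time cannot be made polynomial in both $N$ and $1/\eta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 6.1:** Let $M=\infty$, and fix $C>0$ and $\epsilon\in(0,1)$. When the mask is part of the input and has floor at least $N^{-\epsilon}$, it is NP-hard to approximate (2) within a factor $(\ln N)^C$.

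*Proof.* We use [20, Corollary 1.4 and Claim 2.3]. A label cover instance of size $S$ defines a positive semidefinite quadratic form $\mathcal Q$ with nonnegative coefficients, in variables $f(v,i)$, where $0\le v<J$, $0\le i<n$, and $n,J\le S$. For every constant $C'$ it is NP-hard to distinguish the following cases.

- YES: $\mathcal Q(f)\ge1$ for the indicator $f$ of some labeling $v\mapsto i(v)$.
- NO: $\mathcal Q(f)\le(\ln S)^{-C'}$ whenever every $f(v,\cdot)$ is a probability vector.

Put $\eta=S^{-3}$, $L=S^{\lceil3/\epsilon\rceil}$, and $N=nJL$. Split a code into vectors $c_{v,s}\in\mathbb C^n$, $0\le s<L$, with entries $c_{v,s}(t)=c(v+Jt+nJs)$. Let $e_\theta=(e^{j2\pi\theta t})_{t=0}^{n-1}$, and define $R$ by
$$c^\dagger Rc=\mathcal Q(f),\qquad f(v,i)=\frac1n\,E_s\big[e_{i/n}^\dagger c_{v,s}\big].$$
The mask requires only
$$|A_c(Jl,a/(nJ))|\le\eta\qquad\text{for }1\le l<n\text{ and }n\nmid a.$$

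In the YES case take $c_{v,s}=e_{i(v)/n}$. Then $f$ is the indicator of the labeling. The product $c(k+Jl)\overline{c(k)}$ has period $J$, so at a constrained point each complete block of $nJ$ terms in (1) sums to zero. The constrained sidelobes are at most $1/L\le\eta$, and $\mathrm{OPT}\ge1$.

Now let $c$ be any feasible code, and put $B_v=E_s[c_{v,s}c_{v,s}^\dagger]$. Fourier inversion gives
$$B_v(t+l,t)=\sum_{a=0}^{nJ-1}A_c\Big(Jl,\frac a{nJ}\Big)e^{-j2\pi a(v+Jt)/(nJ)}.$$
The terms with $n\mid a$ do not depend on $t$, and the others total at most $nJ\eta$ in modulus. Thus $B_v$ is within $n^2J\eta\le1$, in operator norm, of a Hermitian Toeplitz matrix with unit diagonal.

Adding $I$ to that matrix gives a positive semidefinite Toeplitz matrix which dominates $B_v$. By the Carathéodory–Toeplitz theorem it equals $\int e_\theta e_\theta^\dagger\,d\sigma(\theta)$ for a positive measure $\sigma$ of mass two.

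Choose unimodular $\phi_i$ such that $p=n^{-1}\sum_i\phi_ie_{i/n}$ satisfies $E_s[p^\dagger c_{v,s}]=\sum_i|f(v,i)|$. The geometric sum estimate gives $|p^\dagger e_\theta|=O(\ln S)$ for all $\theta$. Hence
$$\Big(\sum_i|f(v,i)|\Big)^2\le p^\dagger B_vp=O(\ln^2S).$$
Since $\mathcal Q$ has nonnegative coefficients, the NO case gives $\mathrm{OPT}=O((\ln S)^{2-C'})$. As $\ln N=O(\ln S)$, it suffices to take $C'=C+3$. □

### B. Range Sidelobes

For the range mask, the search can be avoided. The sidelobes of a Gaussian sample can instead be cancelled by adding a second random signal.

Write $a_X(l)=A_X(l,0)$, extended by $a_X(0)=\mathrm{tr}X/N$ and $a_X(-l)=\overline{a_X(l)}$. Let $S_X(f)=\sum_la_X(l)e^{-j2\pi lf}$. For a vector $x$ this becomes
$$S_x(f)=\frac1N\Big|\sum_kx(k)e^{-j2\pi kf}\Big|^2.$$
Let $P$ be the Poisson kernel with coefficients $e^{-|l|/N}$. A compactly supported, continuous, piecewise $C^2$ function $\phi$ has Fourier transform $O(1/(1+s^2))$. Poisson summation therefore gives
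$$\Big|\sum_l\phi(l/N)e^{-j2\pi lf}\Big|\le C_\phi P(f).\tag{14}$$

We use (14) for the windows $w_i(t)=(1-|4t-i|)_+$, $i=0,\ldots,4$, which sum to one on $[0,1]$. We also use it for the function $\phi$ equal to $1/(1-|t|)$ for $|t|\le1/2$ and to $4(1-|t|)_+$ elsewhere. For this $\phi$, denote the real-valued sum in (14) by $\Phi(f)$. Below, $C_3$ and $C_4$ are sufficiently large absolute constants.

**Algorithm II: Phase Coding With a Range Mask**

1) Maximize $\mathrm{tr}(RX)$ subject to $X\succeq0$, $X_{kk}=1$, and $|a_X(l)|\le\eta$ for $l\ge1$.
2) Draw a centered Gaussian $\xi$ with covariance $X$. Among the five vectors $x(k)=w_i(k/N)\xi(k)/\sqrt{C_3\ln N}$, keep the one maximizing $x^\dagger Rx$.
3) Put $S_1=P*(S_X+1)$ and $S_2=C_\phi P*S_1-\Phi*S_x$. Draw $N$ consecutive samples $y$ of a centered stationary Gaussian process with spectral density $S_2$.
4) Apply independent rounding to $z=(x+y)/\sqrt{C_4\ln N}$.

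Repeat steps 2–4 a total of $N^2$ times, discarding trials in which a step is undefined. Return the best feasible code.

**Theorem 6.2:** For every $M$, all sufficiently large $N$, and $16\sqrt{\ln N/N}\le\eta\le1$, Algorithm II runs in time polynomial in $N$ and has factor $O(\ln^2N)$ for the range mask.

*Proof.* With probability $1-o(1)$ we have
$$\|\xi\|_\infty^2=O(\ln N),\qquad S_\xi\le O(\ln N)\,(S_X+1).$$
The second bound follows from Gaussian tails on a grid of $N^3$ frequencies. It extends to all frequencies because both spectra are $O(N^2\ln N)$-Lipschitz. By (14) and the Cauchy–Schwarz inequality, a windowed copy of $\xi$ has spectrum at most a constant times $P*S_\xi$. For large $C_3$, therefore,
$$\|x\|_\infty\le1,\qquad S_x\le S_1.$$
The Paley–Zygmund inequality gives $\xi^\dagger R\xi\ge\mathrm{tr}(RX)/2\ge\mathrm{OPT}/2$ with probability at least $1/12$. Since the windows sum to one, this implies $x^\dagger Rx\ge\mathrm{OPT}/(50C_3\ln N)$. Fix an $x$ with all these properties.

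By (14), $0\le S_2\le2C_\phi P*S_1$. Parseval's identity gives $\|S_X+1\|_2^2\le4+2N\eta^2$. Consequently
$$\textstyle\int S_2=O(1),\qquad\|S_x\|_2+\|S_2\|_2=O(\eta\sqrt N).$$
Since $a_x(l)=0$ for $l\ge N/2$, for every $l\ge1$ we have
$$E[a_{x+y}(l)]=a_x(l)+\Big(1-\frac lN\Big)\Big(C_\phi e^{-2l/N}a_X(l)-\phi(l/N)\,a_x(l)\Big)=O(\eta).$$

Let $Y$ be the covariance of $y$. The quadratic term of $Na_{x+y}(l)$ has variance at most
$$2\|Y\|_F^2\le2N\|S_2\|_2^2=O(N^2\eta^2).$$
Each of the two linear terms has variance $N\int S_2S_{x'}$, where $x'$ is a shifted restriction of $x$ to an interval. The theorem of M. Riesz, that partial Fourier sums are uniformly bounded on $L^4$, gives $\|S_{x'}\|_2=O(\|S_x\|_2)$. These variances are therefore also $O(N^2\eta^2)$.

A Gaussian polynomial of degree two has exponential tails on the scale of its standard deviation [22]. Hence, with probability $1-o(1)$,
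$$\max_{l\ge1}|a_{x+y}(l)|=O(\eta\ln N),\qquad\|x+y\|_\infty=O(\sqrt{\ln N}).$$
For large $C_4$ this gives $z\in K^N$ and $|a_z(l)|\le\eta/2$. By the symmetry of $y$, we also have $(x+y)^\dagger R(x+y)\ge x^\dagger Rx$ with probability at least $1/2$. Thus, with probability bounded below by a constant, $z$ satisfies these constraints and $z^\dagger Rz\ge\mathrm{OPT}/O(\ln^2N)$.

By (3), the independent rounding of any vector in $K^N$ with range sidelobes at most $\eta/2$ is infeasible with probability at most $4N^{-3}$. In particular, the derivation of (5) remains valid. Counting discarded and infeasible trials as zero, one trial has expected value at least $\mathrm{OPT}/O(\ln^2N)$. Its value never exceeds $\mathrm{OPT}$, so the repetitions attain half of this bound with high probability. □

## VII. CONCLUSIONS

For a small fixed sidelobe level $\eta$, the best polynomial-time factor for SNR maximization under an ambiguity mask is $\Lambda_M(\eta)+O(1)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To leading order it is linear in the sidelobe specification expressed in decibels, and it does not depend on the code length. The same clipping distortion governs both the algorithm and the hardness proof.

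These are worst-case results. Algorithm I establishes what polynomial time permits, but its exponent is too large for practical use. The hard covariance matrices are not required to be stationary. The best factor for stationary disturbance remains to be determined, as does the best factor for the flat delay-Doppler mask when $\eta$ is a negative power of $N$.

## VIII. APPENDIX A: PROOF OF PROPOSITION 3.2

*Proof.* Write $\asymp$ for equality up to constant factors as $T\to\infty$. For $M=\infty$ we have $\Pr\{|g|>t\}=e^{-t^2}$, so
$$\Delta(T)=\frac2{T^2}\int_0^\infty s\,e^{-(T+s)^2}ds\asymp T^{-4}e^{-T^2}.$$

For $3\le M<\infty$, the distance from a point to $K$ lies between its largest violation of an edge inequality and $\sec(\pi/M)$ times that violation. Each edge is at distance $\cos(\pi/M)$ from the origin. By rotation invariance,
$$\Delta(T)\asymp T^{-2}\,E\big(\Re g-T\cos(\pi/M)\big)_+^2\asymp T^{-5}e^{-T^2/\kappa_M}.$$
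For $M=2$, we have $\Delta(T)=2T^{-2}E(g-T)_+^2\asymp T^{-5}e^{-T^2/2}$.

In each case, $\Delta(T)=a\eta$ implies $\ln T=\frac12\ln\ln(1/\eta)+O(1)$. Taking logarithms in the estimates above and substituting this value proves the claim. □

## IX. APPENDIX B: PROOF OF PROPOSITION 5.4

*Proof.* We use a classical power residue sequence. Identify $\mathcal B$ with $\mathbb Z_B$. By Linnik's theorem [24], the least prime $p\equiv1$ modulo $B\lceil(CB/\epsilon)^3\rceil$ is polynomial in $B/\epsilon$, where $C$ is a large constant. Put $L=p-1$, and let $\gamma(t)$ be the discrete logarithm of $t+1$ in $\mathbb Z_p^\times$, reduced modulo $B$. Every value occurs equally often.

If $\phi$ has mean zero and modulus at most one, then $\phi(\gamma(t))$ is a combination of nontrivial multiplicative characters evaluated at $t+1$. Its coefficients have $\ell_1$ norm at most $\sqrt B$.

Weil's bound [23] states that, for nontrivial characters $\chi,\chi'$, any $s\not\equiv0\pmod p$, and any integer $a$,
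$$\Big|\sum_{t\in\mathbb Z_p}\chi(t+s)\,\overline{\chi'(t)}\,e^{j2\pi at/p}\Big|\le2\sqrt p.$$
The restriction of $e^{j2\pi\nu t}$ to an interval has Fourier coefficients on $\mathbb Z_p$ of $\ell_1$ norm $O(\ln p)$, uniformly in $\nu$. For $0<|s|<L$, the sum in the proposition is therefore $O(B\sqrt p\,\ln p)$, which is at most $\epsilon L$ for large $C$. For $|s|\ge L$ the sum is empty. □
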